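# The asymptotic maximum of the $k$-error nonlinear complexity of binary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $k$-error nonlinear complexity of a sequence is the least nonlinear complexity that can be reached by changing at most $k$ of its terms. In this paper, its maximum over all binary sequences of length $n$ is determined up to a factor $1+o(1)$ for $1\le k\le(1/2-\varepsilon)n$, where $\varepsilon>0$ is fixed. The same is done for feedback functions of any fixed degree when $1\le k=o(n)$. In that range the maximum is asymptotic to $n/2$ for linear feedback, but to $\max\{2n/(k+3),\sqrt{2n}\}$ for quadratic feedback. In particular, two changes bring the nonlinear complexity of every binary sequence down to at most $2n/5+O(n^{2/3})$, and the constant $2/5$ is optimal.

## 1 Introduction

A keystream that comes from a short feedback shift register (FSR) is predictable, so the length of the shortest FSR producing a sequence is a standard measure of its quality. Linear feedback gives the linear complexity. Arbitrary feedback gives the nonlinear complexity, or maximum order complexity, of Jansen [5]. Between the two lie the quadratic complexity [1, 14] and the complexities with feedback of degree at most $d$ [11]. A survey is given in [6].

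Much work has gone into sequences whose nonlinear complexity is far above that of a random sequence. Periodic examples were constructed in [13], and examples from function fields in [11]. Liang, Zeng, Xiao and Sun [7] described and counted all binary sequences of length $n$ with nonlinear complexity $c\ge n/2$. Their description was later applied to periodic sequences in [16, 17].

A large complexity is of little value if a few changes remove it. For linear complexity this concern led to the stability theory of stream ciphers [2] and to the $k$-error linear complexity [15]. Counting arguments as in [10] show that most sequences keep a linear complexity of about $n/2$ or more under any $o(n)$ changes. The results of [7] suggest that nonlinear complexity behaves differently: when $c\ge n/2$, the value $c$ is caused by a single pair of equal subsequences. However, breaking that pair may leave or create others, and the description in [7] does not apply below $n/2$.

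This paper determines how large the complexity can remain after $k$ changes. Let $M_d(n,k)$ be the maximum $k$-error complexity of a binary sequence of length $n$ for feedback of degree at most $d$, and write $M(n,k)$ when the degree is unrestricted. Let $\mu(n,k)$ be the least $c\ge1$ for which there are $n-c$ distinct binary words of length $c$ with total weight at most $kc$. We prove that

$$M(n,k)\sim\mu(n,k)\qquad\text{for fixed }\varepsilon>0\text{ and }1\le k\le(1/2-\varepsilon)n,$$

$$M_d(n,k)\sim\max\{\mu(n,k),\,(d!\,n)^{1/d}\}\qquad\text{for fixed }d\ge2\text{ and }1\le k=o(n).$$

The function $\mu$ is explicit. It is asymptotic to $2n/(k+3)$ up to $k=\sqrt{2n}$, passes through the values $3n/k,4n/k,\ldots$, and ends at $\log_2 n/H(k/n)$, where $H$ is the binary entropy function.

These formulas limit every construction of binary sequences. No sequence keeps a nonlinear complexity proportional to $n$ under an unbounded number of changes. When $\sqrt{2n}\le k=o(n)$, no sequence has an asymptotically larger $k$-error quadratic complexity than a random one. We know of no earlier determination of $M(n,k)$, or of $M_d(n,k)$ with $d\ge2$, for any $k\ge1$.

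The main work lies in the upper bounds. As in [1, 14], we regard the coefficients of the feedback function as the unknowns of a linear system, and we choose the errors so that its rows become independent. Up to terms of lower order, $t$ errors in a window contribute a single monomial to its row, whatever the original sequence is. We show that the lower-order terms can be confined to a small subspace, so that an arbitrary sequence is asymptotically no harder to treat than a long run of zeros.

Section 2 gives the definitions and two elementary lemmas. Section 3 contains the lower bounds and the basic properties of the linear system. Section 4 constructs the errors, Section 5 derives the asymptotic formulas, and Section 6 concludes.

## 2 Preliminaries

All sequences and vector spaces are over $\mathbb F_2$. A finite sequence $s=(s_0,\ldots,s_{n-1})$ is extended by zeros when further terms are needed, and changes made outside $[0,n)$ are discarded at the end.

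**Definition 1.** For $d\in\{1,2,\ldots,\infty\}$, let $nlc_d(s)$ be the least $c\ge0$ such that some polynomial $f$ of degree at most $d$ satisfies
$$s_{i+c}=f(s_i,\ldots,s_{i+c-1})\qquad(0\le i<n-c).$$
The *$k$-error complexity of degree $d$* of $s$ is the minimum of $nlc_d(u)$ over all $u\in\mathbb F_2^n$ within Hamming distance $k$ of $s$. Its maximum over $s\in\mathbb F_2^n$ is $M_d(n,k)$. We write $nlc=nlc_\infty$ and $M=M_\infty$.

Thus $M_1\ge M_2\ge\cdots\ge M$. The quantity $nlc_1$ differs from the linear complexity by at most one [11, Remark 3]. We use the following notation.

- Intervals consist of integers, logarithms have base $2$, and $x^+=\max\{x,0\}$.
- $\binom c{\le j}=\sum_{i\le j}\binom ci$, and $1_B$ is the indicator sequence of a set $B$.
- The *nullity* of a list of vectors is its length minus its rank.
- For subspaces or lists $X$ and $W$, $\operatorname{rk}(X\mid W)$ is the rank of $X$ modulo the span of $W$.

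We also use the standard estimates $\binom bw\ge2^{bH(w/b)}/\sqrt{8w}$ for $0<w<b$ and $\binom b{\le\theta b}\le2^{bH(\theta)}$ for $0<\theta\le1/2$ [8, Chapter 10].

Among the $N$ lightest words of length $c$, exactly $(N-\binom c{\le j})^+$ have weight greater than $j$. Hence $\mu(n,k)$ is the least $c\ge1$ such that

$$\sum_{j\ge0}\Big(n-c-\binom c{\le j}\Big)^+\le kc.\tag{1}$$

The left side is nonincreasing in $c$, and it is infinite when $n-c>2^c$.

**Lemma 1.** Let $n\to\infty$ and $1\le k\le(1/2-\varepsilon)n$, with $\varepsilon>0$ fixed.

(i) We have $\mu(n,k)\ge(2n-2)/(k+3)$. If $k\to\infty$, then $\mu(n,k)=o(n)$.

(ii) If $k=o(n)$, then $\mu(n-2k,k)\sim\mu(n,k)$.

(iii) If $k\to\infty$, then $\mu(n,k)\ge(1-o(1))\log n/H(k/n)$. If $k/n\to\delta>0$, then $\mu(n,k)\sim\log n/H(\delta)$.

*Proof.* Let $\gamma>0$ be fixed and arbitrary.

(i) The terms $j=0,1$ of (1) give the inequality. For $c=\lceil\gamma n\rceil$ and large $n$, the left side of (1) is at most $2n$, which gives the second claim.

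(ii) Put $c=\mu(n-2k,k)\le\mu(n,k)$. Then $c\to\infty$, since $n-2k-c\le2^c$. Let $c'=\lceil(1+\gamma)c\rceil$ and $\lambda=c'/c$. We have $\binom{c'}i\ge\lambda\binom ci$ for $i\ge1$, and $n-1\le\lambda(n-2k-1)$ for large $n$. So each term of (1) for $(n,c')$ is at most $\lambda$ times the term for $(n-2k,c)$. Hence $\mu(n,k)\le c'$.

(iii) Put $c=\mu(n,k)$ and $N=n-c\sim n$. Apply subadditivity of entropy to the uniform distribution on the $N$ words. With the concavity of $H$, this gives $\log N\le cH(k/N)\le c(n/N)H(k/n)$. If $k/n\to\delta>0$ and $c'=\lceil(1+\gamma)\log n/H(\delta)\rceil$, then for large $n$ more than $n$ words of length $c'$ have weight $\lfloor kc'/n\rfloor$. Hence $\mu(n,k)\le c'$. ∎

The next lemma is a sequential form of the Lovász local lemma [4].

**Lemma 2.** Let $X_0,X_1,\ldots$ be discrete random variables, and let $E_0,\ldots,E_{K-1}$ be events. Suppose that $E_\nu$ is determined by $X_0,\ldots,X_{\nu+h-1}$ and that $\Pr(E_\nu\mid X_0,\ldots,X_{\nu-1})\le1/(4h)$ always holds. Then with positive probability no $E_\nu$ occurs.

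*Proof.* Let $q_\nu$ be the probability that none of $E_0,\ldots,E_\nu$ occurs, with $q_\nu=1$ for $\nu<0$. The assumptions give $q_\nu\ge q_{\nu-1}-q_{\nu-h}/(4h)$. It follows by induction that $q_\nu\ge(1-\frac1{2h})q_{\nu-1}$, because the earlier cases give $q_{\nu-h}\le2q_{\nu-1}$. ∎

## 3 Some basic properties

### 3.1 Lower bounds

**Proposition 1.** If $k\ge1$ and $n\ge2k+2$, then the sequence $s=0^{n-k-1}1^{k+1}$ has $k$-error nonlinear complexity at least $\mu(n-2k,k)$.

*Proof.* Let $u$ be within distance $k$ of $s$. It is not constant, so $c=nlc(u)\ge1$. Consider the words $(u_i,\ldots,u_{i+c-1})$ with $0\le i<n-2k-c$. They lie where $s$ is zero, so their total weight is at most $kc$. It suffices to show that they are distinct.

If the words at $i<i'$ are equal, then $u$ has period $p=i'-i$ from position $i$ on. Let $q$ be the multiple of $p$ with $k<q\le k+p$. For each of the last $k+1$ positions $x$ we have $i\le x-q<n-k-1$. Therefore $u_x=u_{x-q}$, while $s_x\ne s_{x-q}$. These $k+1$ disjoint pairs each contain a changed term, a contradiction. ∎

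The second bound is the usual counting argument, as in [10, 11].

**Proposition 2.** Fix a finite $d$ and let $k=o(n)$. All but $o(2^n)$ sequences of length $n$ have $k$-error complexity of degree $d$ at least $(1-o(1))(d!\,n)^{1/d}$ if $d\ge2$, and at least $(1-o(1))n/2$ if $d=1$.

*Proof.* At most $2^{c+\binom c{\le d}}$ sequences have $nlc_d\le c$, and a Hamming ball of radius $k$ has $2^{o(n)}$ elements. ∎

For $k$ proportional to $n$, a different sequence is needed.

**Proposition 3.** If $k/n\to\delta\in(0,1/2)$, then $M(n,k)\ge(1-o(1))\log n/H(\delta)$.

*Proof.* Fix $\delta<\delta'<1/2$ and $0<\gamma<1$, and put $c=\lfloor(1-\gamma)\log n/H(\delta')\rfloor$. Let $s$ consist of alternating runs of zeros and ones of length $b=\lceil n/\log n\rceil$.

Let $u$ be the output of an FSR of length $c$, whose state sequence has preperiod $N_0$ and least period $p$. Put $N=n$ if $p>n^{1-\gamma/2}$, and $N=\min\{N_0,n\}$ otherwise. In both cases no state occurs more than $n^{\gamma/2}+1$ times before time $N$. At most $2n^{1-\gamma}$ words of length $c$ are within distance $\delta'c$ of a constant word. Hence all but $o(n)$ of the intervals $[i,i+c)\subseteq[0,N)$ lie in one run of $s$ and contain more than $\delta'c$ positions where $u$ and $s$ differ. This gives at least $\delta'N-o(n)$ differences in $[0,N)$.

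If $N<n$, then $u$ has period $p=o(b)$ on $[N,n)$. There its weights on two adjacent complete runs of $s$ differ by at most $p$, so those two runs contain at least $b-p$ differences. This gives at least $(n-N)/2-o(n)$ further differences.

The total is at least $\delta'n-o(n)>k$. Thus $M(n,k)>c$ for large $n$, and we let $\gamma\to0$ and $\delta'\to\delta$. ∎

### 3.2 New intervals

Fix a degree $t\ge1$. For a length $\ell$, consider the vector space with basis $\mathbf e_A$, where $A\subseteq[0,\ell)$ and $|A|\le t$. The *row* of a sequence $u$ at index $i$ is
$$\phi_\ell(u,i)=\sum_A\Big(\prod_{a\in A}u_{i+a}\Big)\mathbf e_A .$$
For a family $\mathcal M$ of $t$-element sets of integers, let $\mathcal M[\ell]$ consist of all translates of its members that lie in $[0,\ell)$.

**Definition 2.** The interval $[i,i+\ell)$, where $i\ge0$, is *$t$-new modulo $\mathcal M$* in $u$ if $\phi_\ell(u,i)$ is not in the span of the rows $\phi_\ell(u,j)$ with $0\le j<i$ and the vectors $\mathbf e_A$ with $A\in\mathcal M[\ell]$. When $\mathcal M$ is empty, the interval is called *$t$-new*.

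This property depends only on the terms before position $i+\ell$. A $t$-new interval is $d$-new for every $d\ge t$.

**Lemma 3.** (i) An interval that contains an interval which is $t$-new modulo $\mathcal M$ is itself $t$-new modulo $\mathcal M$.

(ii) If $[i,i+c)$ is $t$-new for all $0\le i<n-c$, then $nlc_t(u_0,\ldots,u_{n-1})\le c$.

(iii) If $|B|=t$, then
$$\sum_{B'\subseteq B}\phi_\ell(u+1_{B'},i)=\begin{cases}\mathbf e_{B-i}&\text{if }B\subseteq[i,i+\ell),\\0&\text{otherwise.}\end{cases}$$

*Proof.* (i) Project a dependence for the larger interval onto the monomials supported in the smaller one. The result is a dependence for the smaller interval.

(ii) The linear system for the coefficients of $f$ has independent rows, so it is solvable.

(iii) If some element of $B$ is outside $A+i$, the contributions to the coordinate $A$ cancel in pairs. Otherwise $A+i=B$, and exactly one $B'$ contributes. ∎

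We now show that $t$ suitable changes make a prescribed interval new.

**Lemma 4.** Fix $t\ge2$. For $\ell\ge t$ and $x\ge0$, there is a probability distribution on the $t$-subsets of $I=[x,x+\ell+\lfloor\ell^{2/3}\rfloor)$ with the following property. Let $B_1,\ldots,B_w$ be independent samples. For every $u$ and $\mathcal M$, the probability that $I$ is not $t$-new modulo $\mathcal M$ in $u+1_{B_1}+\cdots+1_{B_w}$ is at most
$$\rho^w+O_t(w\ell^{-1/3}),\qquad\text{where }\rho=\big(x+|\mathcal M[\ell]|\big)\Big/\binom\ell t .$$

*Proof.* Put $m=\lfloor\ell^{1/3}\rfloor$. For $A=\{a_1<\cdots<a_t\}\subseteq[0,\ell)$, there is a unique $\sigma(A)\in[0,m^2)$ such that
$$a_1+\sigma(A)\equiv0\pmod m,\qquad (a_2+\sigma(A))\bmod m^2\in[0,m).$$
The distribution is that of $B(A)=x+\sigma(A)+A$ for a uniformly random $A$.

Let $\mathcal S$ be the family of all proper subsets of all the sets $B(A)$. The first and the second element of $B(A)$ each take only $O(\ell/m)$ values, and every $(t-1)$-subset contains one of them. Hence $|\mathcal S|=O_t(\ell^{t-1}/m)$.

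Let $U$ be spanned by the rows $\phi_\ell(u,j)$ with $0\le j\le x-\ell$ and the vectors $\mathbf e_A$ with $A\in\mathcal M[\ell]$. Let $U'$ be spanned by $U$ and the rows $\phi_\ell(u+1_{B'},j)$ with $B'\in\mathcal S$, $j\ge0$ and $x-\ell<j<x+m^2$. Then
$$\dim U\le\rho\binom\ell t,\qquad\dim U'-\dim U=O_t(\ell^t/m).$$

Order the coordinates lexicographically, so that a nonempty set precedes its translates to the right. For a subspace $Z$, let $P(Z)$ be the set of first nonzero coordinates of its nonzero vectors. By Gaussian elimination, $|P(Z)|=\dim Z$. Clearly $P(U)\subseteq P(U')$.

Suppose that $I$ is not $t$-new modulo $\mathcal M$ in $v=u+1_{B(A)}$. By Lemma 3 (i), neither is $[i,i+\ell)$ with $i=x+\sigma(A)$. Hence
$$\sum_{j\le i}\lambda_j\phi_\ell(v,j)\in U\qquad\text{for some coefficients with }\lambda_i=1.$$
By Lemma 3 (iii), each $\phi_\ell(v,j)$ is congruent modulo $U'$ to $0$ or to $\mathbf e_{A+i-j}$, and $\phi_\ell(v,i)$ is congruent to $\mathbf e_A$. Therefore $A\in P(U')$. So the probability that $I$ fails while $A\notin P(U)$ is $O_t(1/m)$.

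Now take $w$ samples $B(A_1),\ldots,B(A_w)$. They do not affect $U$, which depends only on terms before $x$. All the $A_\nu$ lie in $P(U)$ with probability at most $\rho^w$. For each $\nu$, condition on the other samples and absorb them into $u$. The previous paragraph then bounds by $O_t(1/m)$ the probability that $I$ fails while $A_\nu\notin P(U)$. Adding these bounds proves the lemma. ∎

**Corollary 1.** For each $t\ge2$ there is a constant $C_t$ with the following property. Suppose that $[i,i+c)$ is $t$-new in $u$ for $0\le i<N$. Let $g\ge0$ be an integer such that $\ell_0=\lceil C_t(N+gc)^{1/t}\rceil\le c$. Then at most $tg$ changes make $[i,i+c+\ell_0)$ $t$-new for all $0\le i<N+gc$.

*Proof.* Apply Lemma 4 with $w=1$, $\mathcal M=\emptyset$ and $\ell=\lfloor\ell_0/2\rfloor$. If $C_t$ is large, its bound is less than $1$ for every $x\le N+gc$. So, for $\nu=1,\ldots,g$ in turn, we can make $[N+\nu c,N+\nu c+\ell_0)$ $t$-new by changing $t$ terms inside it. No change affects an earlier interval. Now use Lemma 3 (i). ∎

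## 4 Construction of the errors

### 4.1 A fixed number of errors

Corollary 1 with $t=2$ uses two changes for every $c$ rows. To reach the constant $2/(k+3)$, the first rows must be treated more cheaply. The next lemma does this by letting a shift of the errors play the part of a generic scalar.

**Lemma 5.** Let $s$ and $e$ be two-sided sequences, let $R,C\subset\mathbb Z$ be finite, and let $m\ge1$. Put
$$R^-=\{i:[i-m^2,i]\subseteq R\},\qquad C^+=C+[-m^2,0],\qquad H_j=(s_{i+\alpha}+e_{i+\alpha-j})_{i\in R,\,\alpha\in C}.$$
If the matrix $(e_{i+\alpha})_{i\in R^-,\,\alpha\in C^+}$ has independent columns, then
$$\sum_{j=0}^{m-1}\big(|C|-\operatorname{rank}H_j\big)\le|C|.$$

*Proof.* Let a Laurent polynomial $f=\sum f_\alpha X^\alpha$ act on sequences by $(fs)_i=\sum f_\alpha s_{i+\alpha}$. The kernel $K_j$ of $H_j$ consists of those $f$ supported on $C$ for which $f(s+X^{-j}e)$ vanishes on $R$. It suffices to show that the sum of the $K_j$ is direct.

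Suppose that $f_j\in K_j$ and $\sum_jf_j=0$, and put $g_\nu=\sum_jX^{-\nu j}f_j$. For $0\le\nu<m$, multiply the $j$th equation by $X^{-\nu j}$ and add. This gives
$$g_\nu s+g_{\nu+1}e=0\quad\text{on }R^-.$$
Since $g_{\nu+1}$ is supported on $C^+$, the equality $g_\nu=0$ implies $g_{\nu+1}=0$. Thus $g_0=\cdots=g_{m-1}=0$. The Vandermonde matrix $(X^{-\nu j})$ is invertible over $\mathbb F_2(X)$, so all $f_j$ vanish. ∎

**Lemma 6.** Let $\kappa\in\{1,2\}$ and let $h$ be large. In any sequence $s$, one can change $\kappa$ terms so that all but $O(h^{2/3})$ of the intervals $[i,i+2h)$ with $0\le i<(\kappa+1)h$ are $\kappa$-new.

*Proof.* The number of exceptions is the nullity of the corresponding list of rows. Put $m=\lfloor h^{1/3}\rfloor$.

For $\kappa=1$, Lemma 5 applies with $e=1_{\{2h\}}$, $R=[0,2h)$ and $C=[2m^2,2h-2m^2]$. Some $H_j$ has rank at least $|C|-|C|/m=2h-O(h^{2/3})$, so it suffices to change the term at $2h+j$.

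For $\kappa=2$, choose $a,b,j$ uniformly and independently from $[0,m)$, and change the terms at
$$p=2h+a+j,\qquad p'=3h+bm+j.$$
We bound the expected nullity in two parts.

First fix $a$ and $b$, and take $e=1_{\{2h+a,\,3h+bm\}}$,
$$R=[0,h]\cup[2h+2m,3h),\qquad C=[2m^2,h-2m^2]\cup[h+2m^2,2h-2m^2].$$
Each row of $(e_{i+\alpha})_{i\in R^-,\alpha\in C^+}$ contains at most one $1$. A column $\alpha>h$ has a $1$ in row $2h+a-\alpha$, and a column $\alpha<h$ has a $1$ in row $3h+bm-\alpha$. So the columns are independent. By Lemma 5, the rows with indices in $R$ have expected nullity at most $|R|-|C|+|C|/m=O(h^{2/3})$.

Next fix $j$. Let $Y$ be spanned by the rows $\phi_{2h}(s+1_{B'},i)$ with $0\le i<3h$, where $B'$ is empty or consists of one of the $2m$ possible values of $p$ and $p'$. Then $\dim Y\le3h(2m+1)$. Let $\Delta_g$ be spanned by the vectors $\mathbf e_{\{\alpha,\alpha+g\}}$. The $m^2$ values of $p'-p$ are distinct, and the sum of the spaces $\Delta_g$ is direct. Hence the expected dimension of $Y\cap\Delta_{p'-p}$ is at most $\dim Y/m^2=O(h^{2/3})$.

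Let $R'$ be the set of $i$ for which $[i,i+2h)$ contains both $p$ and $p'$. By Lemma 3 (iii), every relation $(\lambda_i)$ among the $3h$ rows satisfies
$$\sum_{i\in R'}\lambda_i\mathbf e_{\{p-i,\,p'-i\}}\in Y\cap\Delta_{p'-p}.$$
So the restrictions of these relations to $R'$ form a space of expected dimension $O(h^{2/3})$. Since $R'\supseteq[h+m^2,2h]$, only $O(m^2)$ indices lie outside $R\cup R'$. The relations supported on $R$ were bounded above. The total expected nullity is therefore $O(h^{2/3})$. ∎

**Theorem 1.** For every fixed $k\ge1$ and all $n\ge2k+2$,
$$\frac{2n-4k-2}{k+3}\le M(n,k)\le M_2(n,k)\le\frac{2n}{k+3}+O_k(n^{2/3}).$$
Moreover, $M_1(n,1)\le n/2+O(n^{2/3})$.

*Proof.* The lower bound follows from Proposition 1 and the terms $j=0,1$ of (1).

For the upper bound, choose $\kappa\in\{1,2\}$ with $\kappa\equiv k\pmod2$, and put $h=\lceil n/(k+3)\rceil$. Apply Lemma 6, and let $r=O(n^{2/3})$ be the number of exceptions. Put $c=2h+r$ and $N=(\kappa+1)h-r$. By Lemma 3 (i), the interval $[i,i+c)$ is $\kappa$-new for all $i<N$.

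If $k=1$, then $N\ge n-c$, and Lemma 3 (ii) gives the bound for $M_1$. In general, apply Corollary 1 with $t=2$ and $g=(k-\kappa)/2$. Since $N+gc\ge(k+1)h-r\ge n-c$, the resulting sequence has $nlc_2\le c+O(\sqrt n)$. ∎

**Example 1.** Let $n=5h+5$ with $h\ge1$. The sequence $0^{n-3}111$ has nonlinear complexity $n-3$. Two changes turn it into $0^{2h}10^h10^{2h}111$. The longest subsequences that now occur with different successors are $0^h10^h$ and $0^{2h}1$, so the nonlinear complexity is $2h+2=2n/5$. By Proposition 1, no two changes give less than $2n/5-2$.

### 4.2 A packing construction

Rows of degree $t$ and length $c$ lie in a space of dimension about $\binom ct$. The next theorem shows that about $t$ changes per $c$ terms keep the rows independent until almost this dimension is reached, provided that the register is lengthened slightly.

**Theorem 2.** Fix $t\ge2$ and $0<\gamma<1$. Let $c$ be sufficiently large, and let $N\le(1-\gamma)\binom ct$. In any sequence $s$, one can change at most $(t+\gamma)N/c+O_{t,\gamma}(1)$ terms so that $[i,i+\lfloor(1+\gamma)c\rfloor)$ is $t$-new for all $0\le i<N$.

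The proof divides the sequence into long slots. Most slots receive an almost periodic error pattern with its own supply of monomials. The more costly changes of Lemma 4 are used at the ends of the slots, and in the few slots where the pattern fails. To count the failures, we adapt to ranks the telescoping argument for conditioning on a random number of variables from [9, 12].

*Proof.* Choose $\eta\le\gamma/2$, with $1/\eta$ an integer, so small that
$$\rho_0=\frac{1-\gamma}{(1-\eta)(1-2\eta)^t}<1.$$
Let $w$ be a large multiple of $1/\eta$, depending only on $t$ and $\gamma$, and put
$$J=w^2,\qquad m=w^4,\qquad F=m^t,\qquad G=\eta F.$$
These are constants as $c\to\infty$. After increasing $c$ by less than $1/\eta$, we may assume that $r=\eta c$ is an integer. It then suffices to make the intervals of length $c+r$ new. Put $L=(J+3)c$. All rows below have length $c$, and an index $i$ is called *new* if $[i,i+c)$ is $t$-new.

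*Step 1: disjoint supplies of monomials.* Call $z\in\mathbb Z^t$ *admissible* if
$$0<z_{j+1}-z_j<c-(z_t-z_1)\qquad(1\le j<t).$$
Let $\mathcal N(z)$ be the family of the sets $\{(z_j-i)\bmod c:1\le j\le t\}$ with $0\le i<c$. On the cycle $\mathbb Z_c$ such a set has a unique largest gap, which locates $z_1-i$. Hence $|\mathcal N(z)|=c$, and $\mathcal N(z)$ and $\mathcal N(z')$ are disjoint unless $z-z'$ is a constant vector.

For $b=(b_2,\ldots,b_t)\in\mathbb Z^{t-1}$, $a\in[0,m)^t$ and $0\le q<J$, put
$$z(b,a,q)=\big(-Jma_1,\ mb_2+a_2,\ \ldots,\ mb_{t-1}+a_{t-1},\ Jm^2b_t+Ja_t+q\big).$$
The middle coordinates are absent when $t=2$. Modulo constant vectors, every element of $\mathbb Z^t$ has exactly one such representation. Indeed, $z_t-z_1$ determines $b_t,a_1,a_t,q$, and the other differences then determine the remaining parameters.

Call $b$ a *group* if all its $FJ$ vectors are admissible. For a given group, put
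$$\mathcal N_a=\bigcup_{q=0}^{J-1}\mathcal N(z(b,a,q)).$$
These families have size $Jc$ and are pairwise disjoint over all groups and all $a$. They cover every $t$-subset of $\mathbb Z_c$ whose gaps, and the absolute differences of whose gaps, all exceed a suitable constant. Only $O(c^{t-1})$ subsets fail this condition. So there are $(1-o(1))\binom ct/(FJc)$ groups. We identify $\mathcal N_a$ with the list of the vectors $\mathbf e_A$, $A\in\mathcal N_a$.

*Step 2: the patterns.* Fix a group and write $z=z(b,a,0)$. *Pattern $a$* consists of all positions in $[c,L)$ congruent modulo $c$ to one of $z_1,\ldots,z_{t-1}$, together with the positions
$$y_q=(q+2)c+z_t+q\qquad(0\le q<J).$$
Admissibility for $a_1=0$ gives $0<z_t+q<c$. Consecutive points $y_q$ are $c+1$ apart. Call an index $i$ *full* if $[i,i+c)$ contains some $y_q$. The following properties result.

- **(P1)** The pattern lies in $[c,L)$ and has at most $t(J+3)$ elements.
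- **(P2)** An interval $[i,i+c)$ contains at most one element arising from each coordinate $j$, and this element depends on $a$ only through $a_j$. The interval contains $t$ elements exactly when $i$ is full.
- **(P3)** As $i$ runs over the $Jc$ full indices, these $t$-sets, translated by $-i$, run over $\mathcal N_a$.
- **(P4)** The first full index is at most $2c$, and the last is at least $L-2c$. Only $J-1$ indices between them are not full.

*Step 3: slots and sites.* Put $K=\lceil N/L\rceil$, and call $[\nu L,(\nu+1)L)$ *slot $\nu$* for $0\le\nu<K$. Select $Q=\lceil K/(F-G)\rceil$ groups and let each in turn serve $F-G$ consecutive slots, the last possibly fewer. There are enough groups because $1-\gamma<1-\eta$. Let $\mathcal M_\nu$ be the union of the families $\mathcal N_a$ over the group serving slot $\nu$ and all later selected groups. It is closed under rotation modulo $c$, so $\mathcal M_\nu[c]=\mathcal M_\nu$.

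The multiples $x$ of $r$ in a slot are its *sites*. A site is *outer* if it lies in the first or the last $2c$ positions of the slot, and *inner* otherwise. For each site $x$, independently draw $w$ sets from the distribution of Lemma 4, with starting point $x+r$ and $\ell=c-2r$. They lie in $I_x=[x+r,x+c)$. To *activate* the site is to add their indicator sequences. Note that $I_x\subseteq[i,i+c)$ for $x\le i<x+r$. For a site in slot $\nu$,
$$x+r+|\mathcal M_\nu|\le(Q+1)FL\le\frac N{1-\eta}+O(c)\le(\rho_0+o(1))\binom\ell t.\tag{2}$$

Activate all outer sites. Each slot now has $F+1$ *options*: change the terms in one pattern of its group, translated by $\nu L$, or activate all its inner sites. No option affects the rows of earlier slots.

*Step 4: the procedure.* We treat the slots in order. Before slot $\nu$, let $T$ be the set of patterns of the current group that have not yet been spent. For $S\subseteq T$, let $\Lambda(S)$ be the list consisting of the rows with indices below $\nu L$, the lists $\mathcal N_a$ with $a\in S$, and all the lists of the later selected groups.

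Choose $\tau$ uniformly from $[1,G]$, and then a uniformly random $S\subseteq T$ of size $|T|-\tau$. Define the *potential* $D$ to be the expected nullity of $\Lambda(S)$. This expectation is over $\tau$ and $S$ only.

For $a\in T$, let $D_a$ be the potential obtained by applying pattern $a$, adding the rows of slot $\nu$ to the list, and removing $a$ from $T$. Take the first $a$ that minimizes $D_a$. If fewer than $r$ indices of the slot then fail to be new, keep the pattern. Otherwise *reject* it and activate the inner sites instead. In both cases remove $a$ from $T$. Before each step we have $|T|\ge G+1$, so all these quantities are defined.

*Step 5: fixing the random sets.* Let $E_\nu$ be the following event. With the actual decisions in the slots up to $\nu-2$, there are options for slots $\nu-1$ and $\nu$ under which some active site $x$ of slot $\nu$ has an interval $I_x$ that is not $t$-new modulo $\mathcal M_\nu$.

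Both the decision in slot $\nu$ and the event $E_\nu$ depend only on the sets drawn in slots up to $\nu+1$. Fix a site $x$ of slot $\nu$ and condition on the sets of all other sites. This fixes the decisions up to slot $\nu-2$, so Lemma 4 and (2) apply to each pair of options. Summing over sites and options, we find that the probability of $E_\nu$, given the sets of all earlier slots, is at most
$$\frac{J+3}\eta\,(F+1)^2\big(\rho_0^w+o(1)\big).$$
Since $J$ and $F$ are polynomials in $w$, this is at most $1/8$ when $w$ and then $c$ are large. By Lemma 2 with $h=2$, we can fix the sets so that no $E_\nu$ occurs. Lemma 3 (i) then gives the following property.

**(P5)** When slot $\nu$ is treated, its first and last $2c$ indices are new modulo $\mathcal M_\nu$ under every option. If its inner sites are activated, all its indices are new modulo $\mathcal M_\nu$.

*Step 6: few patterns are rejected.* Let $u$ be the sequence before slot $\nu$ is treated. Let $Y$ be spanned by the vectors $\phi_c(u+1_{B'},i)$, where $i$ is in the slot and $B'$ consists of fewer than $t$ elements of $[i,i+c)$ belonging to one translated pattern of the group. By (P2),
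$$\dim Y\le L\big((m+1)^t-m^t\big)\le2^tm^{t-1}L.$$
After any pattern $a$ is applied, the rows of the slot with nonfull indices lie in $Y$. By Lemma 3 (iii) and (P3), those with full indices are congruent modulo $Y$ to the vectors of $\mathcal N_a$.

Let $S\subseteq T\setminus\{a\}$, and let $W$ be the span of $\Lambda(S)$. Add the rows of the slot to $\Lambda(S)$ in order. By (P4) and (P5), the rows before the first full index and after the last one do not increase the nullity. So the nullity increases by at most
$$J+Jc-\operatorname{rk}(\mathcal N_a\mid W+Y).$$
Adding $\mathcal N_a$ instead would increase it by exactly $Jc-\operatorname{rk}(\mathcal N_a\mid W)$. The first increase thus exceeds the second by at most
$$J+\operatorname{rk}(\mathcal N_a\mid W)-\operatorname{rk}(\mathcal N_a\mid W+Y)=J+\operatorname{rk}(Y\mid\Lambda(S))-\operatorname{rk}(Y\mid\Lambda(S\cup\{a\})).\tag{3}$$

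Let $\psi(\sigma)$ be the mean of $\operatorname{rk}(Y\mid\Lambda(S))$ over the $\sigma$-subsets $S$ of $T$. Choose $a\in T$ uniformly, and then $S\subseteq T\setminus\{a\}$ uniformly of size $|T|-1-\tau$. Then $S$ and $S\cup\{a\}$ are each uniform among the subsets of $T$ of their size. Averaging (3) gives
$$\min_aD_a-D\le J+\frac1G\sum_{\tau=1}^G\big(\psi(|T|-1-\tau)-\psi(|T|-\tau)\big)\le J+\frac{\dim Y}G .$$

If the pattern is rejected, at least $r$ rows of the slot depend on earlier rows. Removing the rows of the slot therefore lowers the nullity by at least $r$ for every $S$. By (P5), the rows that replace them add no nullity. So in this case the new potential is at most $D_a-r$.

The potential starts at $0$ and is never negative. It does not increase on passing to the next group, since vectors are then only removed from the lists. Hence the number of rejections is at most
$$\frac Kr\Big(J+\frac{\dim Y}G\Big)\le K\Big(\frac{2^t(J+3)}{\eta^2m}+o(1)\Big)=O_{t,\eta}(K/w^2).$$

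*Step 7: counting the changes.* A pattern costs at most $t(J+3)$ changes. The outer sites of a slot cost $O_{t,\eta}(w)$, and a rejection costs $O_{t,\eta}(w^3)$. For large $w$, the total is at most
$$K\big(t(J+3)+O_{t,\eta}(w)\big)\le(t+\gamma)K(J+3)\le(t+\gamma)N/c+O_{t,\gamma}(1).$$

Finally, let $i<N$ be an index that is not new. By (P5), it lies in a slot whose pattern was kept, and it is not among the last $2c$ indices of that slot. So one of $i+1,\ldots,i+r-1$ is new. By Lemma 3 (i), every interval $[i,i+c+r)$ with $i<N$ is $t$-new. ∎

### 4.3 A large number of errors

For $k=n^{1-o(1)}$ and unrestricted degree, a simpler random construction is enough. The local lemma was used in a related way in [3] to count words without repeated subsequences.

**Proposition 4.** If $k=n^{1-o(1)}$ and $k\le n/2$, then $M(n,k)\le(1+o(1))\log n/H(k/n)$.

*Proof.* Fix $w\ge1$, and put
$$b=\lceil wn/k\rceil,\qquad h=\Big\lceil\log(n\log^2n)\Big/\log\binom bw\Big\rceil .$$
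Then $h\to\infty$ and $h=O(\log n)$. In each of the $\lfloor n/b\rfloor$ consecutive blocks of length $b$, independently change a uniformly random set of $w$ terms. At most $k$ terms are changed.

Let $E_\nu$ be the event that the word formed by blocks $\nu,\ldots,\nu+h-1$ also starts at an earlier position. Given the preceding blocks and that position, this word is determined term by term. So $E_\nu$ has conditional probability at most $n\binom bw^{-h}\le1/(4h)$ for large $n$. By Lemma 2, all these events can be avoided.

Every interval of length $(h+1)b$ in $[0,n)$ contains $h$ consecutive blocks. The subsequences of this length are therefore distinct, and
$$M(n,k)\le(h+1)b=(1+o(1))\,b\log n\Big/\log\binom bw .$$
We have $bH(w/b)\ge2w$, and $H(w/b)\ge(1-\frac1{2w})H(k/n)$ by concavity. Hence
$$\frac1b\log\binom bw\ge\Big(1-\frac{\log(8w)}{4w}\Big)\Big(1-\frac1{2w}\Big)H(k/n).$$
Letting $w\to\infty$ proves the proposition. ∎

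## 5 The maximum $k$-error nonlinear complexity

We now combine the preceding bounds.

**Theorem 3.** Let $n\to\infty$ and $k=k(n)\ge1$.

(i) If $k\le(1/2-\varepsilon)n$ for a fixed $\varepsilon>0$, then $M(n,k)\sim\mu(n,k)$.

(ii) If $d\ge2$ is a fixed integer and $k=o(n)$, then $M_d(n,k)\sim\max\{\mu(n,k),(d!\,n)^{1/d}\}$.

(iii) If $k=o(n)$, then $M_1(n,k)\sim n/2$.

*Proof.* Part (iii) follows from Proposition 2 and Theorem 1. For the other parts, it suffices to argue along subsequences. We may thus assume that $k$ is constant or tends to infinity, and that $k/n$ and $\log k/\log n$ converge. Write $\mu=\mu(n,k)$.

If $k=o(n)$, the lower bounds follow from Propositions 1 and 2 and Lemma 1 (ii). If $k/n\to\delta>0$, the lower bound in (i) follows from Proposition 3 and Lemma 1 (iii). If $k$ is constant, the upper bounds follow from Theorem 1 and Lemma 1 (i). It remains to prove the upper bounds when $k\to\infty$.

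For (ii), fix $\beta>0$ and put
$$c=\big\lceil(1+\beta)\max\{\mu,(d!\,n)^{1/d}\}\big\rceil .$$
Then $c\to\infty$ and $c=o(n)$. Passing to a further subsequence, assume that $\binom cj/n\to\theta_j\in[0,\infty]$ for $0\le j\le d$. We have $\theta_0=\theta_1=0$ and $\theta_d>1$. Let $t$ be the least index with $\theta_t>0$, and put $\theta=\theta_t$. Since (1) holds at $\mu\le c/(1+\beta)$, and its left side is nonincreasing,
$$k\ge(1+\beta)\big(t+(1-\theta)^+-o(1)\big)\frac nc.\tag{4}$$

Choose $0<\gamma<\min\{\beta,1\}$, with $(1-\gamma)\theta>1$ in case $\theta>1$. Apply Theorem 2 with $N=\min\{n,\lfloor(1-\gamma)\binom ct\rfloor\}$. If $\theta>1$, then $N=n$ for large $n$, and no more changes are needed.

If $\theta\le1$, then $t<d$. In this case we also apply Corollary 1, with degree $t+1$, length $\lfloor(1+\gamma)c\rfloor$ and $g=\lceil(n-N)/c\rceil$. Its additional length is $O(n^{1/(t+1)})=o(c)$, because $\theta>0$.

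In both cases Lemma 3 (ii) gives a sequence with $nlc_d\le(1+\gamma+o(1))c$. The number of changes is at most
$$\frac{(t+\gamma)N+(t+1)(n-N)}c+O(1)\le\big(t+(1-\theta)^++2\gamma+o(1)\big)\frac nc .$$
Since $2\gamma<t\beta$, this is at most $k$ for large $n$ by (4). Letting $\beta\to0$ proves (ii).

For (i), let $\alpha=\lim\log k/\log n$. If $\alpha=1$, use Proposition 4 and Lemma 1 (iii). If $\alpha<1$, choose an integer $d>1/(1-\alpha)$. Then $(d!\,n)^{1/d}=o(\mu)$ by Lemma 1 (i), and (ii) gives $M(n,k)\le M_d(n,k)\sim\mu$. ∎

The formula takes a simple form in the following ranges.

**Corollary 2.** As $n\to\infty$, the maximum $M(n,k)$ has the asymptotic values in Table 1. Moreover,
$$M_2(n,k)\sim\max\Big\{\frac{2n}{k+3},\,\sqrt{2n}\Big\}\qquad\text{for }1\le k=o(n).$$

**Table 1.** Asymptotic values of $M(n,k)$.

| Range of $k$ | $M(n,k)\sim$ |
|---|---|
| $1\le k\le\sqrt{2n}$ | $2n/(k+3)$ |
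| $n^{1-1/(t-1)}=o(k)$ and $k=o(n^{1-1/t})$, with $t\ge3$ fixed | $tn/k$ |
| $k=n^{1-o(1)}$ and $k\le(1/2-\varepsilon)n$, with $\varepsilon>0$ fixed | $\log n/H(k/n)$ |

*Proof.* In the first range, fix $\beta>0$ and take $c=\lceil(1+\beta)2n/(k+3)\rceil$. For large $n$, only the terms $j=0,1$ of (1) can be nonzero, and (1) holds. Lemma 1 (i) gives the matching lower bound. In the second range, the left side of (1) is $(t-o(1))n$ whenever $c$ has order $n/k$. The third line follows from Theorem 3 (i), Lemma 1 (iii) and Proposition 4. The formula for $M_2$ follows from Theorem 3 (ii) and the first line, because $\mu$ is nonincreasing in $k$. ∎

**Corollary 3.** Fix an integer $d\ge2$, and suppose that $dn/(d!\,n)^{1/d}\le k=o(n)$. Then $M_d(n,k)\sim(d!\,n)^{1/d}$, and all but $o(2^n)$ sequences attain this maximum up to a factor $1+o(1)$.

*Proof.* Fix $\beta>0$ and take $c=\lceil(1+\beta)(d!\,n)^{1/d}\rceil$. For large $n$, the left side of (1) is at most $dn\le kc$, so $\mu(n,k)\le c$. Now apply Theorem 3 (ii) and Proposition 2. ∎

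**Remark 1.** By Theorem 1, for large $n$ every sequence in the class enumerated in [7] leaves that class after two suitable changes. This is a statement about the complexity measure and does not by itself give an attack, since both the errors and the new feedback function depend on the whole sequence.

## 6 Conclusion

In this paper, the maximum $k$-error nonlinear complexity of binary sequences of length $n$ was determined asymptotically for $1\le k\le(1/2-\varepsilon)n$, and for each fixed feedback degree when $1\le k=o(n)$. In the latter range and for degree at least two, only two obstructions matter: the supply of words of small weight, and the number of feedback functions. The case of fixed degree with $k$ proportional to $n$ is not settled here. The corresponding maxima for periodic sequences and for larger alphabets are also left open.
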